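\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nit}{n_{\mathrm{it}}}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}

\begin{document}
\title[A Kaporin-Type Theorem for Multiple Saddle-Point Matrices]{Worst-Case MINRES Iteration Counts for Multiple Saddle-Point Matrices with Inexact Schur Complements:\\ a Kaporin-Type Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study MINRES, in exact arithmetic, for block tridiagonal multiple saddle-point systems with $N+1$ semidefinite diagonal blocks, preconditioned by recursively approximated positive definite Schur complements. Let $\Delta$ bound the sum of the log-determinant divergences of these approximations. We prove that, for $N\ge2$ and unrestricted block sizes, the worst-case number of iterations for a tolerance $\varepsilon\le 1/e$ is $N\log(1/\varepsilon)+N^2\Delta$, up to absolute constants. This extends Kaporin's theorem on conjugate gradients, and holds although the condition number can be exponential in $N$. The proof rests on a bound, sharp within a factor two, for every eigenvalue near the origin in terms of products of the errors. We also show that block corrections of rank of order $N\Delta$ restore a condition number of order $N$, and that this rank is needed in the worst case.
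\end{abstract}
\maketitle

\section{Introduction}
Let $\mathcal Ax=b$ be a multiple saddle-point linear system, with $N\ge1$ and
\[
\mathcal A=\begin{bmatrix}
A_0&B_1^T&&\\
B_1&-A_1&\ddots&\\
&\ddots&\ddots&B_N^T\\
&&B_N&(-1)^NA_N
\end{bmatrix},
\]
where each $A_k\in\R^{n_k\times n_k}$ is symmetric positive semidefinite. We solve it by MINRES \cite{PS} with the preconditioner $\mathcal P=\blkdiag(\widehat S_0,\dots,\widehat S_N)$. Each $\widehat S_k$ is a symmetric positive definite (SPD) approximation of
\[
\tilde S_0=A_0,\qquad \tilde S_k=A_k+B_k\widehat S_{k-1}^{-1}B_k^T,\quad k=1,\dots,N.
\]
Our standing assumption is that all $\tilde S_k$ are positive definite. This is true if $A_0$ is SPD and the $B_k$ have full row rank, but we need neither the rank condition nor an ordering of the sizes $n_k$. The error made at step $k$ is described by the SPD matrix
\[
T_k=\widehat S_k^{-1/2}\tilde S_k\widehat S_k^{-1/2}.
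\]

Such recursions are used to precondition coupled multiphysics problems \cite{FFJCT}. When all $T_k=I$, the spectrum of $\mathcal P^{-1}\mathcal A$ was computed in \cite{SZ} for $A_1=\dots=A_N=0$. For general $A_k$ it was bounded in \cite{BG} for $N=2$, in \cite{PP} for $N=3$, and in \cite{BMPP} for every $N$. Inexact Schur complements are treated in \cite{BG} for $N=2$ and, by perturbation, in \cite{BMPP}. Bergamaschi, Mart\'{\i}nez and Pilotto \cite{BMP} bound the spectrum for arbitrary $N$ and arbitrary errors through the zeros of a sequence of polynomials. Arrow-shaped systems are considered in \cite{BG2,BB}.

These bounds for the inexact case use extremal eigenvalues only, and they predict the convergence of MINRES through two intervals containing the spectrum. However, one badly approximated direction per block can create an eigenvalue that is exponentially small in $N$, while hardly delaying the solver. The question behind these works is how the quality of the approximations determines the iteration count. Answering it requires the whole spectra of the $T_k$.

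For a single SPD block there is a classical answer. Kaporin \cite{Kap} proved that conjugate gradients needs $O(\log(1/\varepsilon)+\log\mathcal K(T_0))$ steps, where $\mathcal K(T)=(\tr T/m)^m/\det T$ for $T$ of order $m$. Factorized sparse approximate inverses \cite{KY} minimize this quantity over a sparsity pattern. For $N=1$, the passage of outlying eigenvalues from the Schur complement to the saddle-point matrix was studied in \cite{OS}, and superlinear convergence of MINRES is analyzed in \cite{SS}. We know of no counterpart of Kaporin's theorem for nested Schur complements.

Throughout, $0<\varepsilon\le1/e$ and $L=\log(1/\varepsilon)$. We write $\nit$ for the least number of MINRES steps that reduces the $\mathcal P^{-1}$-norm of every initial residual by the factor $\varepsilon$, in exact arithmetic. The log-determinant divergence of the $k$th approximation is
\[
\Delta_k=\tr(T_k-I)-\log\det T_k\ge0 .
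\]
It equals $\log\mathcal K(T_k)$ when $\widehat S_k$ is scaled so that $\tr T_k=n_k$. Our main result is that, for $N\ge2$,
\begin{equation}\label{main}
\sup\Big\{\nit:\ \sum_{k=0}^N\Delta_k\le\Delta\Big\}\asymp NL+N^2\Delta .
\end{equation}
The supremum runs over all systems and preconditioners, with any block sizes, and $\asymp$ means equality up to absolute constant factors. The errors therefore \emph{add} in the iteration count, although they multiply in the condition number. We also determine the worst case under an arbitrary majorization bound on the errors, provided $N\ge2$, $T_k\preceq2I$, and the same bound is imposed for both sides of the spectrum.

The paper is organized as follows. Section \ref{sec2} bounds all the eigenvalues near the origin, within a factor two of the worst case, by means of products of the errors. Section \ref{sec3} derives upper bounds for $\nit$, and Section \ref{sec4} constructs systems that attain them. Section \ref{sec5} shows how low-rank corrections stop the accumulation of errors, and how large their rank must be. Section \ref{sec6} concludes.

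\section{Eigenvalues of the preconditioned matrix and products of the errors}\label{sec2}
As in \cite{BMP}, we work with $\mathcal Q=\mathcal P^{-1/2}\mathcal A\mathcal P^{-1/2}$, of order $n=\sum_kn_k$. It has the same form as $\mathcal A$, with blocks
\[
E_k=\widehat S_k^{-1/2}A_k\widehat S_k^{-1/2},\qquad R_k=\widehat S_k^{-1/2}B_k\widehat S_{k-1}^{-1/2},\qquad E_k+R_kR_k^T=T_k .
\]
Terms involving $R_0$ or $R_{N+1}$ are understood to be absent.

We denote singular values by $s_1\ge s_2\ge\cdots$, the Euclidean norm by $|\cdot|$, and $\max(x,0)$ by $x_+$; also $\log_+x=(\log x)_+$. For nonincreasing sequences, $x\prec_wy$ means that $\sum_{j\le r}x_j\le\sum_{j\le r}y_j$ for all $r$. We use three standard facts \cite{Bh}.
\begin{itemize}
\item[(F1)] (Horn.) If $D,X$ are SPD, then $\prod_{j\le r}s_j(DXD)\le\prod_{j\le r}s_j(D^2)s_j(X)$ for all $r$.
\item[(F2)] If $x\prec_wy$ and $f$ is convex and nondecreasing, then $f(x)\prec_wf(y)$.
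\item[(F3)] For nonnegative sequences, $x\prec_wy$ if and only if $\sum_j(x_j-t)_+\le\sum_j(y_j-t)_+$ for all $t\ge0$.
\end{itemize}

The positive and the negative eigenvalues depend on different parts of the errors. The following definition lets us treat both at once.

\begin{definition}
Fix a sign $\sigma=\pm$. An index $k$ is \emph{active} if $(-1)^k$ has sign $\sigma$, and \emph{passive} otherwise. Let $p$ be the number of active indices, so that $N/2\le p\le N/2+1$. Let $k_*$ be the largest active index and $n^\sigma=\sum_{k\ \mathrm{active}}n_k$. With maxima taken on the eigenvalues, set
\[
D_k=\max(I,T_k^{-1/2})\quad(k\text{ active}),\qquad D_k=\max(I,T_k^{1/2})\quad(k\text{ passive}),
\]
and extend $D_k$ by an identity block to order $n$. Finally, set
\[
h^\sigma_{k,j}=\log s_j(D_k^2),\qquad H_j^\sigma=\sum_{k=0}^Nh^\sigma_{k,j},
\]
with $h^\sigma_{k,j}=0$ for $j>n$.
\end{definition}

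Thus $H^+$ collects the eigenvalues below $1$ of the even $T_k$ and those above $1$ of the odd $T_k$. The sequence $H^-$ collects the remaining ones.

For $\tau>0$, define a symmetric matrix $M_\tau$, acting on vectors $u=(u_k)_{k\ \mathrm{active}}$, by
\begin{equation}\label{M}
u^TM_\tau u=\sum_{k\ \mathrm{active}}u_k^TE_ku_k+\sum_{k\ \mathrm{passive}}\big|(E_k+\tau I)^{-1/2}(R_ku_{k-1}+R_{k+1}^Tu_{k+1})\big|^2 .
\end{equation}
Let $\mu_1(\tau)\le\mu_2(\tau)\le\cdots$ be its eigenvalues.

\begin{lemma}\label{inertia}
The matrix $\sigma\mathcal Q$ is nonsingular and has exactly $n^\sigma$ positive eigenvalues $\lambda_1^\sigma\le\lambda_2^\sigma\le\cdots$. For every $\tau>0$,
\[
\lambda_j^\sigma\le\tau\iff\mu_j(\tau)\le\tau,\qquad\text{and}\qquad\lambda_j^\sigma\ge\min\{\tau,\mu_j(\tau)\}.
\]
\end{lemma}
\begin{proof}
The matrices $S_0=E_0$ and $S_k=E_k+R_kS_{k-1}^{-1}R_k^T$ are SPD, because $\ker E_k\cap\ker R_k^T=\{0\}$. By block elimination, $\mathcal Q$ is congruent to $\blkdiag((-1)^kS_k)$. This gives the inertia.

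The passive part of $\sigma\mathcal Q-\tau I$ is $-\blkdiag(E_k+\tau I)$. It is negative definite, of order $n-n^\sigma$, and its Schur complement is $M_\tau-\tau I$. Counting nonpositive eigenvalues gives the equivalence. Finally, $M_\tau$ is nonincreasing in $\tau$. Hence $\lambda_j^\sigma\le\tau$ implies $\mu_j(\tau)\le\mu_j(\lambda_j^\sigma)\le\lambda_j^\sigma$.
\end{proof}

\begin{definition}
Given square matrices $U=(U_0,\dots,U_N)$ of the same order as the $D_k$, set
\[
\Theta_k=D_kU_k\cdots D_1U_1D_0U_0,\qquad\Gamma(U)=\sum_{k\ \mathrm{active}}\Theta_k^T\Theta_k .
\]
\end{definition}

The matrix $\Gamma(U)$ depends on the errors, but not otherwise on $A_k$ and $B_k$. The next theorem shows that these matrices describe exactly, up to a factor two, how close the eigenvalues can come to zero.

\begin{theorem}\label{gram}
Fix a sign $\sigma$.
\begin{enumerate}
\item[(a)] For every system and preconditioner there are orthogonal matrices $U_0,\dots,U_N$ such that
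\[
\lambda_j^\sigma\ge\frac1{2\,s_j(\Gamma(U))},\qquad j=1,\dots,n^\sigma .
\]
\item[(b)] Conversely, let symmetric $D_k\succeq I$ and orthogonal $U_k$ of a common order $m$ be given. Put $T_k=D_k^{-2}$ for active $k$ and $T_k=D_k^2$ for passive $k$. The system with blocks $0,\dots,k_*$ defined by
\[
\mathcal P=I,\qquad A_0=T_0,\qquad A_k=0,\quad B_k=T_k^{1/2}U_k\quad(k\ge1)
\]
has these errors $T_k$, and $\lambda_j^\sigma\le1/s_j(\Gamma(U))$ for $j=1,\dots,m$.
\end{enumerate}
\end{theorem}

If $k_*=N-1$ in (b), we obtain $N+1$ blocks by taking a direct sum with any system having all $T_k=I$. This only adds eigenvalues.

\begin{proof}
(a) Let $\tau=1/(2p)$. We first express $u$ as the output of a forward recursion whose input has squared norm $u^TM_\tau u$. For active $k$, put
\[
F_k=E_k^{1/2},\qquad f_k=F_ku_k,\qquad x_k=u_k .
\]
For passive $k$, put
\[
F_k=(E_k+\tau I)^{1/2},\qquad f_k=-F_k^{-1}(R_ku_{k-1}+R_{k+1}^Tu_{k+1}),\qquad x_k=R_{k+1}^Tu_{k+1}.
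\]
By \eqref{M}, the vector $f=(f_0,\dots,f_N)\in\R^n$ satisfies $|f|^2=u^TM_\tau u$. Moreover, $R_kx_{k-1}+F_kf_k$ equals $T_kx_k$ for active $k$ and $-x_k$ for passive $k$. Therefore
\[
x_k=W_k\begin{bmatrix}x_{k-1}\\f_k\end{bmatrix},\qquad
W_k=\begin{cases}T_k^{-1}[R_k\ \ F_k],&k\text{ active},\\ -[R_k\ \ F_k],&k\text{ passive}.\end{cases}
\]
In these two cases $W_kW_k^T$ equals $T_k^{-1}$ and $T_k+\tau I$, respectively.

Let $y_{-1}=f$, and let $y_k\in\R^n$ be $(x_k,f_{k+1},\dots,f_N)$ padded with zeros. Then $y_k=V_ky_{k-1}$, where $V_k$ is $\blkdiag(W_k,I)$ padded with zero rows and columns. We have $V_kV_k^T\preceq c_kD_k^2$, with $c_k=1$ for active $k$ and $c_k=1+\tau$ for passive $k$. Hence $V_k=\sqrt{c_k}\,D_kZ_k$, where $\|Z_k\|_2\le1$ and $Z_k$ does not depend on $u$. At most $p$ passive indices precede $k_*$, and $(1+\tau)^p<2$. It follows that
\begin{equation}\label{out}
|u|^2\le\sum_{k\ \mathrm{active}}|y_k|^2\le2f^T\Gamma(Z)f .
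\end{equation}

We now replace the contractions $Z_k$ by orthogonal matrices. Let $\chi_k=1$ for active $k$ and $\chi_k=0$ otherwise. Then $\Gamma(U)=G_0(U)$, where
\begin{equation}\label{back}
G_{k_*+1}=0,\qquad G_k(U)=U_k^TD_k\big(\chi_kI+G_{k+1}(U)\big)D_kU_k .
\end{equation}
If $X\succeq0$ and $\|Z\|_2\le1$, then $s_j(Z^TXZ)\le s_j(X)$ for all $j$. Aligning eigenvectors gives an orthogonal $\widetilde U$ with $Z^TXZ\preceq\widetilde U^TX\widetilde U$. Applying this in \eqref{back} for $k=k_*,\dots,0$, we obtain orthogonal $U_k$ with $\Gamma(Z)\preceq\Gamma(U)$.

By \eqref{out}, the linear map $u\mapsto f$ is injective. It maps the span of the first $j$ eigenvectors of $M_\tau$ onto a $j$-dimensional space on which
\[
|f|^2\le\mu_j(\tau)|u|^2\le2\mu_j(\tau)\,f^T\Gamma(U)f .
\]
The min-max principle gives $\mu_j(\tau)\ge1/(2s_j(\Gamma(U)))$. Since $D_k\succeq I$, we have $\Gamma(U)\succeq pI$, so $\tau$ obeys the same lower bound. Lemma \ref{inertia} completes the proof of (a).

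(b) For $z\in\R^m$ and active $k$, put $u_k=\pm\Theta_kz$, with signs alternating along the active indices. For passive $k\ge1$,
\[
R_ku_{k-1}+R_{k+1}^Tu_{k+1}=\pm\big(D_kU_k\Theta_{k-1}-U_{k+1}^TD_{k+1}^{-1}\Theta_{k+1}\big)z=0 .
\]
Only the term $k=0$ remains in \eqref{M}. It equals $|z|^2$ if $0$ is active, and $|(D_0^2+\tau I)^{-1/2}D_0U_0z|^2\le|z|^2$ if $0$ is passive. Since $|u|^2=z^T\Gamma(U)z$, we get $\mu_j(\tau)\le1/s_j(\Gamma(U))$ for every $\tau$. Now apply Lemma \ref{inertia} with $\tau=1/s_j(\Gamma(U))$.
\end{proof}

The unknown orthogonal matrices can be removed if we pass to products of eigenvalues.

\begin{corollary}\label{major}
Let $g_j^\sigma=\sum_{k\ \mathrm{active}}\exp\big(\sum_{i\le k}h^\sigma_{i,j}\big)$. For $r=1,\dots,n^\sigma$,
\[
\prod_{j=1}^r\lambda_j^\sigma\ \ge\ \prod_{j=1}^r\frac1{2g_j^\sigma}\ \ge\ \prod_{j=1}^r\frac{e^{-H_j^\sigma}}{N+2}.
\]
\end{corollary}
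\begin{proof}
Define $g_{k_*+1,j}=0$ and $g_{k,j}=\exp(h^\sigma_{k,j})(\chi_k+g_{k+1,j})$, so that $g_{0,j}=g_j^\sigma$. We claim that $(\log s_j(G_k))_j\prec_w(\log g_{k,j})_j$ in \eqref{back}. For $k=k_*$ there is equality. The step from $k+1$ to $k$ follows from (F2), applied to $x\mapsto\log(\chi_k+e^x)$, and then from (F1). The case $k=0$ and Theorem \ref{gram}(a) give the first inequality. The second follows from $2p\le N+2$.
\end{proof}

The first inequality is sharp within a factor two per eigenvalue. Indeed, for decreasingly ordered diagonal $D_k$ and $U_k=I$, Theorem \ref{gram}(b) gives $\lambda_j^\sigma\le1/g_j^\sigma$.

Large eigenvalues are simpler to control. Let $\nu(\beta)$ be the total number of eigenvalues of $T_0,\dots,T_N$ that exceed $\beta$.

\begin{lemma}\label{large}
At most $2\nu(\beta)$ eigenvalues of $\mathcal Q$ have modulus larger than $\beta+1$.
\end{lemma}
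\begin{proof}
Since $2|u_k^TR_ku_{k-1}|\le|R_k^Tu_k|^2+|u_{k-1}|^2$, we have $\pm\mathcal Q\preceq\blkdiag(T_k+I)$.
\end{proof}

\begin{Remark}
For $N=2$ and $r=1$, Corollary \ref{major} gives
\[
\lambda_1^-\ge\frac{\min\{1,\lambda_{\min}(T_1)\}}{2\max\{1,\lambda_{\max}(T_0)\}},
\]
also when $n_2>n_1$. The bound does not involve $\lambda_{\min}(T_0)$. This agrees with the Biot experiment in \cite{BMP}, where the drop tolerance for the first block leaves the extremal negative eigenvalues unchanged. For the extremal eigenvalues alone, the bounds of \cite{BMP} can be tighter than ours, since they use separate information on $E_k$ and $R_k$.
\end{Remark}

\section{Bounds for the number of MINRES iterations}\label{sec3}
Recall that $\nit\le m$ if there is a polynomial $P$ of degree at most $m$ with $P(0)=1$ and $|P|\le\varepsilon$ on the spectrum of $\mathcal Q$ \cite{Gre}. We place zeros of $P$ at the outlying eigenvalues, in the manner of Axelsson and Lindskog \cite{AL}. The growth caused by each small zero is damped by a Fej\'er kernel.

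\begin{theorem}\label{upper}
For all $\beta\ge1$ and $t_+,t_-\ge0$,
\[
\nit\le4\nu(\beta)+40(\beta+1)(N+2)\,e^{(t_++t_-)/2}\,(L+\Sigma),\qquad
\Sigma=\sum_{\sigma=\pm}\sum_{j\ge1}(H_j^\sigma-t_\sigma)_+ .
\]
\end{theorem}
\begin{proof}
Let $\Lambda=\beta+1$ and $\delta_\sigma=e^{-t_\sigma-1}/(N+2)$. Call an eigenvalue $\zeta$ of $\mathcal Q$ \emph{small} if $-\delta_-<\zeta<\delta_+$. If it has sign $\sigma$, give it the weight $c_\zeta=\log(e\delta_\sigma/|\zeta|)\ge1$. By Corollary \ref{major}, the weights sum to at most $\Sigma$. In particular, there are at most $\Sigma$ small eigenvalues.

Reflecting the spectrum if necessary, we may assume $\delta_+\le\delta_-$. On $\Omega=[-\Lambda,-\delta_-]\cup[\delta_+,\Lambda]$, the function $y=\lambda(\lambda+\delta_-/2)$ satisfies $\delta_-|\lambda|/2\le y\le2\Lambda^2$. Define
\[
m=\Big\lceil\frac{2\sqrt e\,\Lambda}{\sqrt{\delta_+\delta_-}}\Big\rceil\le\frac{3.4\,\Lambda}{\sqrt{\delta_+\delta_-}},\qquad
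q(\lambda)=\frac{\sin^2m\varphi}{m^2\sin^2\varphi},\quad\text{where }y=2\Lambda^2\sin^2\varphi .
\]
Then $q$ is a polynomial in $\lambda$ of degree $2(m-1)$, and $q(0)=1$. On $\Omega$,
\[
0\le q(\lambda)\le\frac{2\Lambda^2}{m^2y}\le\frac{\delta_+}{e|\lambda|}\le\frac1e .
\]
For a small eigenvalue $\zeta$ and $\lambda\in\Omega$, this gives
\[
\Big|1-\frac\lambda\zeta\Big|\,q(\lambda)\le\frac1e\Big(1+\frac{\delta_+}{|\zeta|}\Big)\le e^{c_\zeta-1}.
\]
Let $J=\lceil L+\Sigma\rceil\le2(L+\Sigma)$ and
\[
P(\lambda)=q(\lambda)^J\prod_{\zeta\ \mathrm{small}}\Big(1-\frac\lambda\zeta\Big)\prod_{|\zeta|>\Lambda}\Big(1-\frac{\lambda^2}{\zeta^2}\Big),
\]
where $\zeta$ runs over eigenvalues of $\mathcal Q$. This polynomial vanishes at all eigenvalues outside $\Omega$, and $P(0)=1$. On $\Omega$, pair each small zero with one factor $q$, and note that the factors of the last product lie in $[0,1]$. We obtain $|P|\le e^{\Sigma-J}\le\varepsilon$. By Lemma \ref{large}, the degree of $P$ is at most $2mJ+4\nu(\beta)$. The claim follows because $4\cdot3.4\,e<40$.
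\end{proof}

The choice $t_\sigma=H_1^\sigma$ and $\beta=\max\{1,\max_k\|T_k\|_2\}$ gives a two-interval estimate, which is exponential in the accumulated error. At the other end, the choice $t_\pm=1$ gives the counterpart of Kaporin's theorem.

\begin{theorem}\label{kaporin}
For every $N\ge1$,
\[
\nit\le750(N+1)\Big[L+\Big(\sum_{k=0}^N\sqrt{\Delta_k}\Big)^2\Big]\le750(N+1)\Big[L+(N+1)\sum_{k=0}^N\Delta_k\Big].
\]
\end{theorem}
\begin{proof}
For $x>0$ and $h=|\log x|$ we have $x-1-\log x\ge e^{-h}-1+h\ge h^2/(2+h)$. If $0<t\le1$ and $t\le h$, then $t(h-t)(2+h)\le\frac12h^2+h^2$. Summing over the eigenvalues $x$ of $T_k$ yields
\begin{equation}\label{div}
\sum_{\sigma,j}(h^\sigma_{k,j}-t)_+=\sum_j\big(s_j(\log T_k)-t\big)_+\le\frac{3\Delta_k}{2t},\qquad0<t\le1 .
\end{equation}
Let $\rho=\sum_k\sqrt{\Delta_k}$. In Theorem \ref{upper} take $t_\pm=1$ and $\beta=2$. If $\rho=0$, then $\Sigma=0$. Otherwise the numbers $t_k=\sqrt{\Delta_k}/\rho$ sum to one, so $(H_j^\sigma-1)_+\le\sum_k(h^\sigma_{k,j}-t_k)_+$. Blocks with $\Delta_k=0$ contribute nothing, and \eqref{div} gives $\Sigma\le\frac32\rho^2$. Also $\nu(2)\le\sum_k\Delta_k/(1-\log2)\le4\rho^2$. Hence
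\[
\nit\le16\rho^2+120\,e\,(N+2)\big(L+\tfrac32\rho^2\big),
\]
which implies the first inequality. The second is the Cauchy--Schwarz inequality.
\end{proof}

\begin{Remark}
Suppose that $s_j(\log T_k)\le\log(1+\kappa j^{-\alpha})$ for all $k$ and $j$, with $\kappa\ge1$ and $0<\alpha<1$. This models the neglect of a compact term of strength $\kappa$ in each Schur complement. By Theorem \ref{gram}(b), an eigenvalue of $\mathcal Q$ can be as small as $(1+\kappa)^{-N}$. Nevertheless, $\nu(2)\le(N+1)\kappa^{1/\alpha}$ and $H_j^\sigma\le(N+1)\kappa j^{-\alpha}$. Theorem \ref{upper} with $t_\pm=1$ then gives
\[
\nit\le C_\alpha N\big(L+(N\kappa)^{1/\alpha}\big).
\]
This bound is independent of the block sizes, and the exponent of $\kappa$ does not grow with $N$.
\end{Remark}

\section{Sharpness of the bounds}\label{sec4}
Let $N\ge2$ and $\xi_*=\min\{2/N,2/3\}$. Our examples are direct sums of \emph{chains}, that is, of systems with $1\times1$ blocks, $\mathcal P=I$ and nonzero couplings. We first place one eigenvalue at a prescribed point.

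\begin{lemma}\label{chain}
Fix a sign $\sigma$ and $0<\xi<1$. Put $h=0$ if $\xi\ge\xi_*$, and $h=\log(2/(N\xi))$ otherwise. For each of the following properties there is a chain with blocks $0,\dots,k_*$ that has this property and the eigenvalue $\sigma\xi$:
\begin{enumerate}
\item[(i)] $e^{-h}\le T_k\le1$ at the first active index, and all other $T_k$ equal $1$;
\item[(ii)] $\sum_k\Delta_k\le4h^2/N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Start with $E_0=1$, and $R_k=\sqrt c$, $E_k=1-c$ for $k\ge1$, where $0<c\le1$. All $T_k$ equal $1$, and $\lambda_1^\sigma\to1$ as $c\to0$. At $c=1$, Theorem \ref{gram}(b) gives $\lambda_1^\sigma\le1/p$. This is at most $\xi_*$ unless $N=2$ and $\sigma=-$, in which case $\lambda_1^-=(\sqrt5-1)/2<\xi_*$ directly. By continuity, every $\xi\ge\xi_*$ is attained without errors.

For $\xi<\xi_*$, continue this family through the chains of Theorem \ref{gram}(b), with $U_k=1$ and a parameter $0\le\theta\le h$. For (i), take $T_k=e^{-\theta}$ at the first active index. For (ii), take $T_k=e^{-2\theta/p}$ at every active index. All other $T_k$ equal $1$. Then
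\[
\Gamma=pe^\theta\qquad\text{and}\qquad\Gamma=\sum_{i=1}^pe^{2\theta i/p}\ge pe^\theta,
\]
respectively. At $\theta=h$ we have $\lambda_1^\sigma\le e^{-h}/p\le\xi$, so the value $\xi$ is attained along the path. In case (ii), $\sum_k\Delta_k\le\frac p2(2h/p)^2\le4h^2/N$.
\end{proof}

We will place the eigenvalues at Chebyshev points. For an integer $m\ge1$, let
\[
a=\min\Big\{\xi_*,\frac L{3m}\Big\},\qquad b=\frac9{10},\qquad
\xi_i=\Big(a^2\cos^2\frac{i\pi}{2m}+b^2\sin^2\frac{i\pi}{2m}\Big)^{1/2},\quad i=0,\dots,m .
\]

\begin{lemma}\label{cheb}
If all the numbers $\pm\xi_i$ are eigenvalues of $\mathcal Q$, then $\nit\ge2m+1$. Moreover, if $a<\xi_*$ and $\delta>a$, then
\begin{equation}\label{sums}
L\le3\delta m,\qquad\sum_{i=0}^m\log_+\frac\delta{\xi_i}\le3\delta m,\qquad\sum_{i=0}^m\Big(\log_+\frac\delta{\xi_i}\Big)^2\le4\delta m .
\end{equation}
\end{lemma}
\begin{proof}
The first part is the classical Chebyshev argument; see \cite{Gre}. The $\xi_i^2$ are the extreme points of the Chebyshev polynomial $C_m$ transplanted to $[a^2,b^2]$. Let $w_i$ be the values at $0$ of the Lagrange basis polynomials for these nodes. They alternate in sign, so
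\[
w:=\sum_i|w_i|=C_m\Big(\frac{b^2+a^2}{b^2-a^2}\Big)\le\Big(\frac{b+a}{b-a}\Big)^m<e^{3am}\le\frac1\varepsilon .
\]
The strict inequality holds because $\log\frac{b+a}{b-a}$ is convex in $a$, vanishes at $0$, and is less than $2$ at $a=2/3$.

Choose a unit residual $\mathbf r$ with squared components $|w_i|/(2w)$ along eigenvectors for $\pm\xi_i$. Let $P$ have degree at most $2m$ and $P(0)=1$. Interpolating its even part and using the Cauchy--Schwarz inequality gives
\[
1=\sum_iw_i\,\frac{P(\xi_i)+P(-\xi_i)}2\le w\,|P(\mathcal Q)\mathbf r| .
\]
Hence $2m$ steps do not suffice.

If $a<\xi_*$, then $L=3am$, which gives the first estimate in \eqref{sums}. Moreover, $\xi_0=a\ge1/(3m)$ and $\xi_i\ge bi/m$. For $i=0$ use $\log_+x\le x/e$ and $(\log_+x)^2\le4x/e^2$. For $i\ge1$ compare the sums with integrals. The two sums are at most $(3/e+1/b)\delta m$ and $(12/e^2+2/b)\delta m$, respectively.
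\end{proof}

\begin{theorem}\label{sharp}
Let $N\ge2$. The suprema below are taken over systems and preconditioners with $N+1$ blocks of any sizes.
\begin{enumerate}
\item[(a)] For every $\Delta\ge0$,
\[
\frac1{70}(NL+N^2\Delta)\le\sup\Big\{\nit:\ \sum_k\Delta_k\le\Delta\Big\}\le1700\,(NL+N^2\Delta).
\]
\item[(b)] For every sequence $\omega_1\ge\omega_2\ge\dots\ge0$, put
\[
\Phi=\inf_{t\ge0}\ e^t\Big(L+\sum_{j\ge1}(\omega_j-t)_+\Big).
\]
Then
\[
\frac1{12}N\Phi\le\sup\big\{\nit:\ H^+\prec_w\omega,\ H^-\prec_w\omega,\ T_k\preceq2I\text{ for all }k\big\}\le480\,N\Phi .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bound in (a) follows from Theorem \ref{kaporin}. The one in (b) follows from (F3) and Theorem \ref{upper} with $\beta=2$ and $t_\pm=t$.

For the lower bounds, we choose $m\ge1$ and take the direct sum of $2m+2$ chains from Lemma \ref{chain}, one for each of the numbers $\pm\xi_i$. Then $\nit\ge2m+1$ by Lemma \ref{cheb}. If $a=\xi_*$, all $T_k$ equal $I$ and the system belongs to both classes. If a choice of $m$ below gives zero, the required estimate follows from $\nit\ge1$.

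(a) For $m=\lfloor NL/6\rfloor$ we have $a=\xi_*$, so the supremum is at least $NL/6$. Next take $m=\lfloor N^2\Delta/64\rfloor$ and chains of type (ii). If $a<\xi_*$, then \eqref{sums} with $\delta=2/N$ gives
\[
\sum_k\Delta_k\le2\cdot\frac4N\cdot\frac{8m}N\le\Delta .
\]
So the supremum is also at least $N^2\Delta/64$. The two estimates imply the claim.

(b) Take $m=\lfloor N\Phi/12\rfloor$ and chains of type (i), and suppose that $a<\xi_*$. All $T_k\preceq I$. The nonzero terms of $H^\sigma$ are the errors of the chains of sign $\sigma$, which are at most $\log_+(2/(N\xi_i))$. Given $t\ge0$, put $\delta=2e^{-t}/N$. Then
\[
\sum_j(H_j^\sigma-t)_+\le\sum_i\log_+\frac\delta{\xi_i}.
\]
The right-hand side vanishes if $\delta\le a$. Otherwise, \eqref{sums} gives
\[
L+\sum_j(H_j^\sigma-t)_+\le6\delta m\le e^{-t}\Phi\le L+\sum_j(\omega_j-t)_+ .
\]
By (F3), $H^\sigma\prec_w\omega$.
\end{proof}

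Part (a) is \eqref{main}. In part (b), a constant sequence $\omega$ corresponds to knowing only the extremal errors, and gives $\Phi=e^{\omega_1}L$. The examples satisfy the stronger hypotheses of \cite{BMP}: the sizes $n_k$ are nonincreasing and the $B_k$ have full row rank.

\section{Low-rank corrections of the Schur complements}\label{sec5}
Low-rank updates are a standard remedy for outlying eigenvalues \cite{Ber}. In a nested recursion, correcting one block changes the next Schur complement, so the ranks would grow from block to block. We keep the rank fixed by shrinking all the logarithmic errors by a common amount. The shrinkage and its telescoping analysis are adapted from Liberty's Frequent Directions algorithm \cite{Lib}.

\begin{definition}\label{corr}
Fix an integer $\ell\ge0$. For $k=0,\dots,N$, let
\[
Y_k=E_k+R_kX_{k-1}^{-1}R_k^T\quad(Y_0=E_0),\qquad d_k=s_{\ell+1}(\log Y_k),
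\]
with $d_k=0$ if $n_k\le\ell$. Obtain $X_k$ from $Y_k$ by replacing each eigenvalue $e^z$ with $\exp\big(\operatorname{sgn}(z)(|z|-d_k)_+\big)$. The corrected preconditioner $\mathcal P'$ has blocks $\widehat S_k'=\widehat S_k^{1/2}X_k\widehat S_k^{1/2}$.
\end{definition}

Each $\widehat S_k'$ is SPD and differs from $\widehat S_k$ by a matrix of rank at most $\ell$. It is determined by $\ell+1$ extremal eigenpairs of the pencil $(A_k+B_k(\widehat S_{k-1}')^{-1}B_k^T,\widehat S_k)$, which we assume to be computed exactly.

Let $\|\cdot\|_{(r)}$ be the sum of the $r$ largest singular values, or of all of them if there are fewer than $r$. The next lemma is a form of the known nonexpansiveness of Riccati maps \cite{Bou,LL}.

\begin{lemma}\label{ric}
If $X$ is SPD and $Y=E_k+R_kX^{-1}R_k^T$, then $\|\log Y\|_{(r)}\le\|\log T_k\|_{(r)}+\|\log X\|_{(r)}$.
\end{lemma}
\begin{proof}
The matrix $V=T_k^{-1/2}[R_k\ \ E_k^{1/2}]$ has orthonormal rows, and $Y=T_k^{1/2}\,\Xi\,T_k^{1/2}$ with $\Xi=V\blkdiag(X^{-1},I)V^T$. For any SPD matrix $Y$ of order $n_k$,
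\[
\|\log Y\|_{(r)}=\max_{i+i'\le\min\{r,n_k\}}\Big(\sum_{j\le i}\log s_j(Y)+\sum_{j\le i'}\log s_j(Y^{-1})\Big).
\]
Applying (F1) to $Y$ and to $Y^{-1}$ gives $\|\log Y\|_{(r)}\le\|\log T_k\|_{(r)}+\|\log\Xi\|_{(r)}$. Cauchy's interlacing theorem gives $\|\log\Xi\|_{(r)}\le\|\log X\|_{(r)}$.
\end{proof}

Below, $\cond$ is the ratio of the largest to the smallest modulus of an eigenvalue.

\begin{theorem}\label{repair}
Let $r=\ell+1$, $\Delta\ge0$ and $\eta=\sqrt{(N+1)\Delta/r}$.
\begin{enumerate}
\item[(a)] The preconditioner of Definition \ref{corr} satisfies
\[
\cond(\mathcal P'^{-1}\mathcal A)\le2(N+2)\exp\Big(\frac2r\sum_{k=0}^N\|\log T_k\|_{(r)}\Big).
\]
If $\sum_k\Delta_k\le\Delta\le(N+1)r$, this is at most $2(N+2)e^{5\eta}$.
\item[(b)] For $N\ge2$ there are $\mathcal A$ and $\mathcal P$ with $\sum_k\Delta_k\le\Delta$ and the following property. Every SPD block diagonal $\mathcal P'$ whose blocks differ from those of $\mathcal P$ by rank at most $\ell$ has
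\[
\cond(\mathcal P'^{-1}\mathcal A)\ge\frac{N+1}4\,e^{\eta/6}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By construction and by Lemma \ref{ric},
\[
\|\log X_k\|_{(r)}+rd_k=\|\log Y_k\|_{(r)}\le\|\log T_k\|_{(r)}+\|\log X_{k-1}\|_{(r)},
\]
where the last term is absent for $k=0$. Summing over $k$ gives
\[
d:=\sum_kd_k\le\frac1r\sum_k\|\log T_k\|_{(r)} .
\]
The error matrices of $\mathcal P'$ are similar to $X_k^{-1}Y_k$, so their spectra lie in $[e^{-d_k},e^{d_k}]$. By Corollary \ref{major} and Lemma \ref{large}, the moduli of the eigenvalues of $\mathcal P'^{-1}\mathcal A$ lie between $e^{-d}/(N+2)$ and $2e^d$. This proves the first bound.

For the second we may assume $\Delta>0$. By \eqref{div}, $\|\log T_k\|_{(r)}\le rt+3\Delta_k/(2t)$ for $0<t\le1$. The choice $t=\eta/(N+1)$ is admissible and gives $\frac1r\sum_k\|\log T_k\|_{(r)}\le\frac52\eta$.

(b) Take $\sigma=+$, so that $p\ge\max\{2,(N+1)/2\}$, and let $\theta=\sqrt{\Delta/(pr)}$. Consider the chain of Theorem \ref{gram}(b) with $U_k=1$, $T_k=e^{-\theta}$ for even $k$, and $T_k=1$ for odd $k$. Take $2r$ copies of it, and add one chain with $N+1$ blocks and no errors. Then $\mathcal P=I$ and $\sum_k\Delta_k\le2rp\,\theta^2/2=\Delta$.

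Write $\mathcal P'=\blkdiag(X_k)$. For a unit vector $v\in\R^{2r}$ supported on the copies, put
\[
u_{2i}=(-1)^ie^{(i+1)\theta/2}v,\qquad i=0,\dots,p-1 .
\]
Form \eqref{M} for the preconditioner $\mathcal P'$ and evaluate it at $u'=(X_k^{1/2}u_k)$. All passive terms vanish, and the value is $1$.

Each $X_k$ dominates the orthogonal projector onto $\ker(X_k-I)$, a space of codimension at most $\ell$. Hence the average of $v^TX_kv$ over an orthonormal basis of $\R^{2r}$ is at least $1/2$. For some $v$ in this basis,
\[
|u'|^2\ge\frac12\sum_{i=1}^pe^{i\theta}\ge\frac p2\,e^{(p+1)\theta/2}.
\]
By Lemma \ref{inertia}, $\lambda_1^+\le\frac2pe^{-(p+1)\theta/2}$.

There is also a unit vector $v\in\R^{2r}$ with $X_0v=v$. The Rayleigh quotient at $(v,0,\dots,0)$ shows that the largest eigenvalue is at least $e^{-\theta}$. Therefore
\[
\cond(\mathcal P'^{-1}\mathcal A)\ge\frac p2\,e^{(p-1)\theta/2}\ge\frac p2\,e^{p\theta/4}.
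\]
Since $p\theta\ge\eta/\sqrt2$, the claim follows.
\end{proof}

In particular, $\ell+1\ge(N+1)\Delta$ gives a condition number $O(N)$, and hence $\nit=O(NL)$, whatever the block sizes. By (b), no choice of corrections achieves a condition number $O(N)$ in the worst case unless $\ell+1$ is at least of order $N\Delta$.

\section{Conclusions}\label{sec6}
We have related the convergence of block diagonally preconditioned MINRES to the complete spectra of the Schur complement errors. For $N\ge2$, the worst-case iteration count is of order $N\log(1/\varepsilon)+N^2\Delta$. Minimizing Kaporin's number block by block therefore minimizes, one term at a time, a bound on the iterations for the whole indefinite system.

The analysis is in exact arithmetic, its absolute constants are not optimized, and we report no numerical experiments. We have not shown that Theorem \ref{upper} is sharp when different bounds are imposed on $H^+$ and $H^-$. We have also not estimated the cost of computing the eigenpairs used in Section \ref{sec5}.

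\end{document}
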